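# Quadratic Bandits Revisited: Short Proofs of the Hessian-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Wang, Huang, Lei and Lee showed that the minimax simple regret of a quadratic with Hessian $A$, after $T$ noisy evaluations on the unit ball, is asymptotically $(\operatorname{Tr}A^{-1/2})^2/(2T)$. They also showed that one algorithm attains this order without knowing $A$. We give short, self-contained proofs of both results and of the accompanying finite-sample characterization. All the lower bounds come from one integration by parts against a compactly supported prior. The Hessian-independent upper bound comes from one Newton step, confined to a region so small that the Hessian estimation error is negligible there. The proofs cover singular Hessians and minimizers on the boundary, and the upper bounds need only noise of bounded variance.

## 1 Introduction

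Quadratic objectives are the basic test case for how curvature affects optimization from noisy function values. Shamir [2] identified the worst-case rate $d^2/T$ for strongly convex quadratics in dimension $d$. Yu et al. [1] then determined the dependence on the whole spectrum of the Hessian, including the sharp constant. Their answers are simple, but the proofs have many parts. This note addresses two questions.

- Can one elementary inequality give both the sharp asymptotic lower bound and the finite-sample lower bound?
- Can an unknown, possibly singular Hessian be handled without comparing the optimization problems on its true and estimated column spaces?

The answer to both is yes.

First, we place the prior inside the ball and apply Cauchy–Schwarz once to the joint score. The sharp lower bound in [1] needs a reduction to full rank, a separately proved inequality for posterior variances, and an estimate of the Gaussian prior's contribution outside the ball. Its finite-sample bound needs a second argument, based on likelihood ratios over a hypercube. Proposition 3.1 replaces all of these.

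Second, we restrict the output of the Hessian-independent algorithm to lie within $T^{-1/3}$ of a preliminary estimate. At this distance, a Hessian error of order $T^{-0.4}$ changes the regret by $O(T^{-0.4}T^{-2/3})=o(1/T)$. This is the larger saving. It removes the two-step descent of [1], the compression of $A$ to an estimated subspace, and the construction of a substitute minimizer there, whose norm must be controlled to second order. Chebyshev's inequality also replaces the truncation method and its exponential tail bound.

**Related works and borrowed ideas.** We know of no proofs of these theorems other than those in [1]. From that paper we keep the known-Hessian algorithm of Section 3.2, its allocation of samples, and the thresholding of estimated eigenvalues.

Our lower bound is a direct instance of van Trees' argument [3], in the weighted multivariate form of Gill and Levit [4], with the classical squared-cosine prior. The "uncertainty principle" of [1] belongs to the same family of inequalities. Earlier applications to adaptively collected data include [5, 6].

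Unbiased gradient estimates for quadratics from widely spaced queries appear in [1, 2]. The median of means goes back to [7], and [9] notes that it can be used in zeroth-order optimization. A preliminary estimate followed by a Newton correction is Le Cam's one-step method [8]. Clipped Newton steps are used by Yu et al. [9] and by Hong, Lee and Yu [10], for strongly convex functions with unrestricted queries. Here the shrinking region serves another purpose: it handles the kernel of $A$ and the boundary of the ball together.

## 2 Problem Formulation and Main Results

Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $e_1,\dots,e_d$ be the standard basis. We write $\|\cdot\|$ for the Euclidean and operator norms. For a positive semidefinite (PSD) matrix $M$, let $\|x\|_M^2=x^\top Mx$ and let $M^+$ be its pseudoinverse.

Given a PSD matrix $A$, the class $\mathcal F(A)$ consists of the functions
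$$f(x)=f_\theta(x)=\tfrac12\|x-\theta\|_A^2,\qquad \theta\in\mathcal B.$$
An adaptive, possibly randomized algorithm queries $x_1,\dots,x_{T-1}\in\mathcal B$, observes $y_t=f(x_t)+w_t$, and outputs $x_T\in\mathcal B$. Conditionally on the past and on $x_t$, the noise $w_t$ has mean zero and variance at most one. This includes the independent noise of [1]. By *Gaussian noise* we mean that the $w_t$ are i.i.d. standard normal. The minimax simple regret is
$$\mathfrak R(T;A)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F(A)}\mathbb E f(x_T).$$

The case $A=0$ is trivial, so assume that $A$ has rank $r\ge1$. Let $\lambda_1\ge\dots\ge\lambda_r$ be its positive eigenvalues, and set $\lambda_k=0$ for $k>r$. For $0\le m\le r$, define
$$\tau_m=\sum_{k\le m}\lambda_k^{-1/2},\qquad N_m=\tau_m\sum_{k\le m}\lambda_k^{-3/2}.$$
Write $\tau=\tau_r=\operatorname{Tr}A^{-1/2}$, where $A^{-1/2}$ is the pseudoinverse of $A^{1/2}$.

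We number the theorems as in [1]. The main one is proved in Section 3.

**Theorem 2.1.** *For every PSD matrix $A$,*
$$\limsup_{T\to\infty}T\,\mathfrak R(T;A)\le\tfrac12\tau^2.$$
*Under Gaussian noise, the limit exists and equals $\tfrac12\tau^2$.*

The same two estimates give the finite-sample version with explicit constants (Appendix B).

**Theorem 2.2.** *Let $T>3r$, let $k^*$ be the largest $m\in\{0,\dots,r\}$ with $N_m\le T$, and put $Q=\tau_{k^*}^2/T+\lambda_{k^*+1}$. Then $\mathfrak R(T;A)\le\frac32Q$. Under Gaussian noise, also $\mathfrak R(T;A)\ge Q/56$.*

The statement printed in [1] lists the eigenvalues in increasing order and has a quotient in place of the product $N_m$. We have stated the version addressed by its proof.

**Remark 2.3.** The lower bounds also hold if $x_T$ may lie outside $\mathcal B$. By Lemma A.1, projecting the output onto $\mathcal B$ in the seminorm $\|\cdot\|_A$ never increases the regret.

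Section 4 treats an unknown Hessian. The constant 17 takes the place of the unspecified constant in [1] and has not been optimized.

**Theorem 2.4.** *There is an algorithm, depending only on $d$ and $T$, such that for every PSD matrix $A$,*
$$\limsup_{T\to\infty}\ T\sup_{f\in\mathcal F(A)}\mathbb E f(x_T)\le17\,\tau^2.$$

## 3 Proof of Theorem 2.1

In this section we rotate coordinates so that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

### 3.1 Proof of the Lower Bound

A query at $x$ carries Fisher information $\lambda_k^2(\theta_k-x_k)^2$ about $\theta_k$. With weights $\lambda_k^{-2}$, these quantities sum to at most $\|\theta-x\|^2$. For small $\theta$, each query therefore supplies at most about one unit of weighted information, however it is chosen.

**Proposition 3.1.** *Under Gaussian noise, for all $T\ge1$, $1\le m\le r$ and $0<\rho\le1$,*
$$\mathfrak R(T;A)\ge\frac12\cdot\frac{\tau_m^2}{(1+\rho)^2T+\pi^2N_m/\rho^2}.$$

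*Proof.* For $k\le m$, let $a_k=\rho\,(\lambda_k^{-1/2}/\tau_m)^{1/2}$, and draw $\theta_k$ independently from the density
$$q_k(s)=\frac1{a_k}\cos^2\frac{\pi s}{2a_k}\quad(|s|\le a_k),\qquad\text{for which}\qquad\int\frac{(q_k')^2}{q_k}=\frac{\pi^2}{a_k^2}.$$
Set $\theta_k=0$ for $k>m$. Then $\|\theta\|\le\rho\le1$, so it suffices to bound the regret averaged over this prior.

By conditioning on the algorithm's random seed, we may assume that each $x_t$ is a function of $y_1,\dots,y_{t-1}$. With $\varphi$ the standard normal density, the joint density of $\theta_1,\dots,\theta_m$ and the observations is
$$p(\theta,y)=\prod_{k\le m}q_k(\theta_k)\prod_{t<T}\varphi\big(y_t-f_\theta(x_t)\big).$$
Its logarithmic derivative in $\theta_k$, with $y$ held fixed, is
$$S_k=\frac{q_k'(\theta_k)}{q_k(\theta_k)}+\lambda_k\sum_{t<T}w_t\,(\theta_k-x_{t,k}).$$
The terms on the right are orthogonal in $L^2$, because $w_t$ is centered and independent of $(\theta,w_1,\dots,w_{t-1})$, which determines $x_t$. Since $\|\theta-x_t\|\le1+\rho$,
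$$\sum_{k\le m}\frac{\mathbb ES_k^2}{\lambda_k^2}\le\sum_{k\le m}\frac{\pi^2}{a_k^2\lambda_k^2}+\sum_{t<T}\mathbb E\|\theta-x_t\|^2\le\frac{\pi^2N_m}{\rho^2}+(1+\rho)^2T.\tag{1}$$

For fixed $y$, the output $x_T$ is constant, while $p$ is smooth in $\theta_k\in[-a_k,a_k]$ and vanishes at both endpoints. Integration by parts in $\theta_k$ gives
$$\mathbb E\big[(x_{T,k}-\theta_k)S_k\big]=\iint(x_{T,k}-\theta_k)\,\partial_{\theta_k}p=\iint p=1.$$
Fubini's theorem applies because $x_T-\theta$ is bounded and $S_k\in L^2$. Multiply by $\lambda_k^{-1/2}$, sum over $k$, and apply Cauchy–Schwarz:
$$\tau_m^2=\Big(\mathbb E\sum_{k\le m}\sqrt{\lambda_k}\,(x_{T,k}-\theta_k)\cdot\frac{S_k}{\lambda_k}\Big)^2\le2\,\mathbb Ef_\theta(x_T)\cdot\sum_{k\le m}\frac{\mathbb ES_k^2}{\lambda_k^2}.$$
Together with (1), this proves the claim. ∎

Take $m=r$, let $T\to\infty$, and then let $\rho\to0$. This gives $\liminf_T T\,\mathfrak R(T;A)\ge\tau^2/2$.

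### 3.2 Proof of the Upper Bound

We apply the estimator of [1] to the first $m$ coordinates.

**Proposition 3.2.** *For $0\le m\le r$ and $T>2m$,*
$$\mathfrak R(T;A)\le\frac{\tau_m^2}{2(T-2m)}+\frac{\lambda_{m+1}}2.$$

*Proof.* For each $k\le m$, query each of $e_k$ and $-e_k$ exactly
$$n_k=\Big\lceil\frac{(T-2m)\lambda_k^{-1/2}}{2\tau_m}\Big\rceil$$
times. This uses fewer than $T$ queries. Since $f(-e_k)-f(e_k)=2\lambda_k\theta_k$, the average observed difference divided by $2\lambda_k$ is an unbiased estimate $z_k$ of $\theta_k$. Its variance is at most $1/(2\lambda_k^2n_k)$.

Put $z_k=0$ for $k>m$, and let $x_T$ minimize $\|x-z\|_A$ over $\mathcal B$. By Lemma A.1,
$$2\,\mathbb Ef(x_T)\le\mathbb E\|z-\theta\|_A^2\le\sum_{k\le m}\frac1{2\lambda_kn_k}+\sum_{k>m}\lambda_k\theta_k^2\le\frac{\tau_m^2}{T-2m}+\lambda_{m+1}.\qquad∎$$

Taking $m=r$ and letting $T\to\infty$ completes the proof of Theorem 2.1.

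## 4 Proof of Theorem 2.4

The algorithm spends $o(T)$ queries on rough estimates and the rest on one Newton step. Both stages use the same measurement.

For a quadratic, $f(a+h)-f(a-h)=2h^\top\nabla f(a)$ and $\nabla f(u)=2\nabla f(u/2)-\nabla f(0)$. Hence, for $u\in\mathcal B$ and a unit vector $v$,
$$v^\top\nabla f(u)=2f\Big(\frac{u+v}2\Big)-2f\Big(\frac{u-v}2\Big)-\frac12f(v)+\frac12f(-v).\tag{2}$$
All four points lie in $\mathcal B$. A *probe at $(u,v)$* evaluates the right side of (2) with four fresh queries. Conditionally on the past, the average of $n$ such probes has mean $v^\top A(u-\theta)$ and variance at most $(4+4+\frac14+\frac14)/n=17/(2n)$.

Throughout this section, $\delta=T^{-0.4}$.

### 4.1 Initial Estimates

**Proposition 4.1.** *With a fixed number $T_0=O(T^{0.9})$ of queries, one can compute a symmetric matrix $\hat A$ and a vector $\hat b$ such that*
$$\|\hat A-A\|\le\delta\quad\text{and}\quad\|\hat b-A\theta\|\le\delta\tag{3}$$
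*with probability $1-O(T^{-1.1})$. The implied constants depend only on $d$.*

*Proof.* Estimate each coordinate of $\nabla f(0),\nabla f(e_1),\dots,\nabla f(e_d)$ by the median of 21 successive averages, each of $\lceil T^{0.9}\rceil$ probes. By Chebyshev's inequality, given the past, each average errs by more than $\delta/(2d)$ with probability at most $34d^2T^{-0.1}$. The median errs by that much only if at least 11 averages do. This has probability at most $\binom{21}{11}(34d^2T^{-0.1})^{11}=O(T^{-1.1})$.

By a union bound, all $d(d+1)$ medians are accurate to $\delta/(2d)$ with the required probability. The identities $A\theta=-\nabla f(0)$ and $Ae_j=\nabla f(e_j)-\nabla f(0)$ then give every entry of $A\theta$ and $A$ to within $\delta/d$. Symmetrizing the matrix preserves this accuracy, and (3) follows. ∎

### 4.2 One Localized Newton Step

Let $n=(T-T_0)/4-d$. For the finitely many $T$ with $n\le0$, output $0$. Otherwise run the following algorithm.

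> **Algorithm 1.**
>
> 1. Compute $\hat A$ and $\hat b$ as in Proposition 4.1.
> 2. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\hat A$ that exceed $\delta$, with orthonormal eigenvectors $v_1,\dots,v_m$. Set
> $$H=\sum_{k\le m}\mu_kv_kv_k^\top,\qquad\hat\tau=\sum_{k\le m}\mu_k^{-1/2}.$$
> Let $u$ be the Euclidean projection of $H^+\hat b$ onto $\mathcal B$.
> 3. For $k\le m$, let $g_k$ be the average of $n_k=\lceil n\mu_k^{-1/2}/\hat\tau\rceil$ probes at $(u,v_k)$. Set
> $$z=u-\sum_{k\le m}\frac{g_k}{\mu_k}v_k.$$
> 4. Output a minimizer $x_T$ of $\|x-z\|_H$ over
> $$K=\{x\in\mathcal B:\|x-u\|\le T^{-1/3}\}.$$

The number of queries is $T_0+4\sum_kn_k<T_0+4(n+d)=T$.

### 4.3 Regret Analysis

Replacing $\theta$ by its orthogonal projection onto the column space of $A$ leaves $f$ unchanged and keeps $\theta$ in $\mathcal B$. We may therefore assume that $\theta=AA^+\theta$. Below, the implied constants and the meaning of "large $T$" depend only on $A$ and $d$.

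Since $f\le2\lambda_1$ on $\mathcal B$, the failure of (3) contributes $O(T^{-1.1})$ to the expected regret. From now on, condition on an outcome of Step 1 that satisfies (3).

By Weyl's inequality, corresponding ordered eigenvalues of $\hat A$ and $A$ differ by at most $\|\hat A-A\|\le\delta$. Once $2\delta<\lambda_r$, Step 2 therefore keeps exactly $r$ eigenvalues, and those it discards lie in $[-\delta,\delta]$. Thus
$$\|H-A\|\le2\delta,\qquad\|H^+\|\le2/\lambda_r,\qquad\hat\tau=\tau+O(\delta).\tag{4}$$

*The region $K$ contains $\theta$.* Since $\theta=AA^+\theta$ and $(I-H^+H)H=0$,
$$H^+\hat b-\theta=H^+(\hat b-H\theta)-(I-H^+H)(A-H)A^+\theta.$$
By (3) and (4), the two terms have norms at most $6\delta/\lambda_r$ and $2\delta/\lambda_r$. Projection onto $\mathcal B$ does not increase the distance to $\theta$, so $\|u-\theta\|\le8\delta/\lambda_r$. For large $T$ this is at most $T^{-1/3}$, and hence $\theta\in K$.

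*The Newton point is accurate in the seminorm of $H$.* The variable
$$\mu_kv_k^\top(z-\theta)=v_k^\top H(u-\theta)-g_k$$
has mean $v_k^\top(H-A)(u-\theta)=O(\delta^2)$ and variance at most $17/(2n_k)$. Divide its second moment by $\mu_k$ and sum over $k$. Using (4) and $n\sim T/4$, we get
$$\mathbb E\|z-\theta\|_H^2\le\sum_{k\le r}\frac{17}{2\mu_kn_k}+O(\delta^4)\le\frac{17\hat\tau^2}{2n}+O(T^{-1.6})=\frac{34\tau^2+o(1)}T.\tag{5}$$

*On $K$, the matrix $H$ can replace $A$.* Both $x_T$ and $\theta$ lie in the convex set $K$, whose diameter is at most $2T^{-1/3}$. By (4) and Lemma A.1,
$$2f(x_T)\le\|x_T-\theta\|_H^2+2\delta\|x_T-\theta\|^2\le\|z-\theta\|_H^2+8T^{-16/15}.$$

Take expectations, apply (5), and add the contribution from the failure of (3). This gives $\mathbb Ef(x_T)\le(17\tau^2+o(1))/T$, uniformly over $f\in\mathcal F(A)$, and proves Theorem 2.4. ∎

## Appendix A. Projection in a Seminorm

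The following fact is standard and is also used in [1].

**Lemma A.1.** *Let $M$ be PSD, let $K$ be compact and convex, and let $x$ minimize $\|x-z\|_M$ over $K$. Then $\|x-\theta\|_M\le\|z-\theta\|_M$ for every $\theta\in K$.*

*Proof.* Optimality of $x$ along the segment from $x$ to $\theta$ gives $(\theta-x)^\top M(x-z)\ge0$. Hence
$$\|\theta-z\|_M^2=\|\theta-x\|_M^2+2(\theta-x)^\top M(x-z)+\|x-z\|_M^2\ge\|\theta-x\|_M^2.\qquad∎$$

When the minimizer is not unique, the algorithms above take the one of least Euclidean norm.

## Appendix B. Proof of Theorem 2.2

The upper bound follows from Proposition 3.2 with $m=k^*$, because $T-2k^*>T/3$.

For the lower bound, take $\rho=1$ in Proposition 3.1. Since $2(4+\pi^2)<28$,
$$\mathfrak R(T;A)\ge\frac{\tau_m^2}{28\max\{T,N_m\}}\qquad(0\le m\le r),$$
where the case $m=0$ is trivial. With $m=k^*$, this gives $\mathfrak R(T;A)\ge\tau_{k^*}^2/(28T)$.

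If $k^*<r$, take $m=k^*+1$. Then $T<N_m\le\tau_m^2/\lambda_m$, so $\mathfrak R(T;A)\ge\lambda_{k^*+1}/28$. This bound also holds when $k^*=r$, since $\lambda_{r+1}=0$. Averaging the two lower bounds gives $\mathfrak R(T;A)\ge Q/56$. ∎
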